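# Independence of Irrelevant Data Requires Ordered Histories: An Impossibility Theorem for Artificial Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial Replay warm starts a bandit algorithm by serving its pulls from historical data for as long as possible. Banerjee et al. (2022) show that this reproduces a full warm start when the base algorithm satisfies *independence of irrelevant data* (IIData), an axiom they liken to Arrow's and state for algorithms on unordered histories. We ask whether such an algorithm can learn, and prove that it cannot. Consider all algorithms on unordered histories, randomized or not, for which the two warm starts have the same first action in distribution. On $K$ Bernoulli arms, their minimax regret is asymptotically $\frac{\sqrt K-1}{\sqrt K+1}T$. The impossibility is robust. For deterministic algorithms whose two first actions differ with probability at most $\epsilon$, the minimax regret has order $\min\{T,\sqrt{KT}/\epsilon\}$, up to a factor $\sqrt{\log K}$. Finally, we determine how much order restores learning. If each arm's samples are grouped into $B$ consecutive blocks, the best IIData algorithm has the regret exponent of a $B$-batch algorithm.

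## 1. Introduction

A bandit algorithm is often deployed with a dataset already in hand. One way to use the data, called Full Start, is to load all of it before the first round. Banerjee et al. (2022) study a cheaper alternative, Artificial Replay. It runs the algorithm from scratch, answers each pull with an unused historical sample of that arm, and acts online only when none is left.

Their central theorem says that the two procedures behave identically if the base algorithm satisfies IIData: once it has chosen an arm, more data on other arms does not change the choice. They model base algorithms as functions of *unordered* histories. This is natural, since the order of i.i.d. rewards says nothing about their mean, and many databases keep only totals.

### 1.1 Order Dependence of MonUCB

Their $K$-armed example of an IIData algorithm is MonUCB. After $n$ rewards with partial sums $S(1),\dots,S(n)$, an arm has index
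$$\min\Big\{1,\ \min_{k\le n}\Big[S(k)/k+\sqrt{2\log (T)/k}\Big]\Big\}.$$
Although it is presented as a function of the unordered history, this index depends on the order. After $m$ failures followed by $m$ successes, it is at most $\sqrt{2\log(T)/m}$. After the same rewards in reverse, it exceeds $1/2$.

The coupling argument still works if Full Start processes each arm's rewards in the order that replay reads them. But the model as stated is left without an example, which raises three questions.

- *Can any algorithm on unordered histories learn while making the two warm starts agree?*
- *If they need only agree with high probability, what is the cost in regret?*
- *How much information about order must a dataset keep?*

### 1.2 Our Contributions

We answer all three questions for Bernoulli bandits. The lower bounds therefore also hold for rewards in $[0,1]$. They allow the algorithm to know $T$, and assume neither an index form nor symmetry between arms.

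| Data seen by the algorithm | Agreement of first actions | Minimax regret |
|---|---|---|
| Unordered | In distribution | $\frac{\sqrt K-1}{\sqrt K+1}T+O(K+\sqrt T)$ |
| Unordered | With probability $1-\epsilon$ | $\min\{T,\sqrt{KT}/\epsilon\}$, up to $O(\sqrt{\log K})$ |
| $B$ blocks per arm | Always | $K(T/K)^{1/(2-2^{1-B})}$, up to $O(\sqrt{\log T})$ |

The first row covers randomized algorithms and assumes only the *conclusion* of the coupling theorem, so no weaker axiom can avoid it. The other rows concern deterministic algorithms, as IIData does. For each fixed $K$, the second row is tight up to constants at every $T$ and $\epsilon$.

### 1.3 Related Work

**Historical Data and Replay.** Shivaswamy and Joachims (2012) analyze Full Start for UCB. Later work treats biased data (Cheung and Lyu 2024) and adaptively collected data (Prevost et al. 2026). Serving pulls from queues appears in Joulani et al. (2013) for delays and in Mandel et al. (2015) for prior data. Meng et al. (2026) use replay to compare algorithms. We know of no earlier lower bound on the cost of IIData, or of agreement between the warm starts.

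**Restricted Bandit Algorithms.** Gore and Kalyanakrishnan (2026) rule out polylogarithmic regret for horizon-free indices that use only an arm's own history and change only when it is pulled. Their class still permits subpolynomial regret. Chen and Lu (2026) and Wang et al. (2026) trade regret against the variance of pull counts. Our lower bound resembles theirs in accumulating small changes of a mean, and our algorithm, like theirs, enlarges the exploration bonus. Their trade-off also applies to ordered histories, whereas ours vanishes for them (Proposition 1).

**Social Choice and Batching.** Kalai (2002) and Mossel (2012) prove quantitative versions of Arrow's theorem by studying Boolean functions under noise. Theorem 2 follows that idea. The exponents and grid in Theorem 3 come from batched bandits (Perchet et al. 2016, Gao et al. 2019). Batched lower bounds do not apply here, because our algorithms may react to every reward.

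## 2. Preliminaries

### 2.1 Bandit Model

There are $K\ge2$ Bernoulli arms with means $\mu\in[0,1]^K$, and the horizon is $T\ge K$. Put $L=T/K$. The letters $c,C$ denote positive absolute constants that may change between uses.

We use the reward stack model (Lattimore and Szepesvári 2020). Each arm $a$ has an infinite stack of independent rewards, whose first $n$ entries sum to $S_a(n)$. For $H\in\mathbb Z_{\ge0}^K$, the *dataset of size $H$* consists of the first $H_a$ entries of each stack.

A *base algorithm* $\Pi$ maps each dataset $x$ to a distribution $(\Pi_a(x))_a$ over arms. It is *unordered* if it depends only on each arm's numbers of successes and failures. Let $N_a(T)$ count the pulls of $a$ in $T$ rounds without historical data, and define
$$\mathrm{Reg}(\Pi)=\sup_\mu\ \mathbb E_\mu\sum_a\big(\max_b\mu_b-\mu_a\big)N_a(T).$$
By the Bernoulli lower bound of Auer et al. (2002), every algorithm satisfies
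$$\mathrm{Reg}(\Pi)\ge c\sqrt{KT}.\tag{1}$$

### 2.2 Replay and IIData

Let $F_H$ and $A_H$ be the first online actions of Full Start and Artificial Replay on the dataset $x$ of size $H$. Thus $F_H\sim\Pi(x)$. Replay reads each stack in order. To describe its action, run $\Pi$ forever from the empty dataset. Let $\tau_a(n)$ be the round of the $(n+1)$-st pull of $a$, or $\infty$ if there is none. Then
$$A_H=\arg\min_a\tau_a(H_a).\tag{2}$$

A deterministic $\Pi$ satisfies *IIData* if its choice is unchanged by appending samples to arms other than the chosen one. For unordered algorithms, this is the definition of Banerjee et al. (2022) with their $K$-armed information relation, in which each arm is related only to itself.

**Proposition 1.** *Let $\Pi$ be deterministic. It satisfies IIData if and only if $A_H=F_H$ on every dataset. Moreover, the algorithm $\bar\Pi$ that maps each dataset to $A_H$ always satisfies IIData, and $\mathrm{Reg}(\bar\Pi)=\mathrm{Reg}(\Pi)$.*

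*Proof.* When replay first acts online, it has read all samples of arm $A_H$. Under IIData, appending the remaining samples changes nothing, so $F_H=A_H$. This is the argument of Banerjee et al. (2022).

By (2), increasing $H_b$ for $b\ne A_H$ does not change $A_H$. Hence $\bar\Pi$ satisfies IIData, which also gives the converse. On the data that $\Pi$ collects in its first $t$ rounds, $\bar\Pi$ returns the next pull of $\Pi$, so their online runs coincide. ∎

IIData therefore costs nothing when order is available.

## 3. Exact Replay on Unordered Histories

The *least-failures rule* pulls an arm with the fewest failures, breaking ties by the smallest label. It is a form of the play-the-winner rule of Robbins (1952); see also Kelly (1981).

**Theorem 1 (Impossibility).** *Let $\Pi$ be unordered and possibly randomized. Suppose that $A_H$ and $F_H$ have the same distribution for every $\mu$ and $H$. Then*
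$$\mathrm{Reg}(\Pi)\ge\frac{\sqrt K-1}{\sqrt K+1}\,T-C(K+\sqrt T).$$
*The least-failures rule is unordered, satisfies IIData, and has regret at most $\frac{\sqrt K-1}{\sqrt K+1}T+2K$.*

*Proof Sketch.* The rewards of a good arm can be rearranged so that its failures come first. Replay then treats it, for a while, like an arm that never pays. Agreement with Full Start forces the algorithm to postpone the arm under every ordering, so successes cannot compensate for failures. The full proof is in Appendix A.1.

With two arms, the loss is $3-2\sqrt2\approx0.17$ per round. The theorem also implies that no unordered algorithm with sublinear worst-case regret, such as Thompson sampling, can match Full Start exactly under replay.

## 4. Approximate Replay on Unordered Histories

Theorem 1 uses very unlikely orderings, so one might hope that a tiny failure probability removes the obstacle. For deterministic $\Pi$, define the *disagreement*
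$$\mathrm{dis}(\Pi)=\sup_{\mu,H}\ \mathbb P_\mu(A_H\ne F_H).$$
By Proposition 1, it is zero exactly for IIData algorithms. Let $R(\epsilon)$ be the infimum of $\mathrm{Reg}(\Pi)$ over deterministic unordered algorithms with $\mathrm{dis}(\Pi)\le\epsilon$.

**Theorem 2 (Regret–Disagreement Trade-off).** *For all $\epsilon\in(0,1]$,*
$$c\min\Big\{T,\frac{\sqrt{KT}}{\epsilon}\Big\}\le R(\epsilon)\le C\min\Big\{T,\frac{\sqrt{KT\log K}}{\epsilon}\Big\}.$$

The upper bound is attained by pulling the arm with the largest index
$$U_a(n)=\frac{S_a(n)}n+w(n),\qquad w(n)=\frac{\beta}{\sqrt n}\Big[\Big(\frac Ln\Big)^{1/6}+\Big(\frac nL\Big)^{1/6}\Big].\tag{3}$$
Here $n$ is the arm's sample count, $U_a(0)=\infty$, ties go to the smallest label, and $\beta=C_1\sqrt{\log K}/\epsilon$ for a large absolute constant $C_1$.

*Proof Sketch.* Consider the event that replay exhausts $n$ samples of arm $a$ before $n$ samples of arm $b$. It is nearly a function of the two reward totals. A noise sensitivity argument then shows that moving about $\epsilon^2n$ samples of budget from $b$ to $a$ lowers its probability by order $\epsilon$. This offsets raising $\mu_a$ by order $\epsilon/\sqrt n$.

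After about $\epsilon^{-2}$ such steps, $a$ is better by order $1/(\epsilon\sqrt n)$, yet $b$ still receives order $n$ pulls. We take $n$ of order $T/K$. Appendices A.2 and A.3 prove the two bounds.

For fixed $K$, sublinear regret is thus possible exactly when $\epsilon\sqrt T\to\infty$. A deterministic unordered algorithm with regret $O(\sqrt T)$, such as MOSS (Audibert and Bubeck 2009), has disagreement bounded away from zero. One with regret $O(\sqrt{T\log T})$ has disagreement $\Omega(1/\sqrt{\log T})$.

## 5. IIData Algorithms with Coarse Order

Choose checkpoints $0=n_0<n_1\le\dots\le n_{B-1}<n_B=\infty$, which may depend on $K$ and $T$. An algorithm *uses $B$ blocks* if its choice is unchanged by permuting an arm's observed rewards within any block of positions $(n_j,n_{j+1}]$. Such an algorithm needs only a count and a total for each arm and block. The case $B=1$ is the unordered model.

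Let $R_B$ be the infimum of the regret over all checkpoints and all IIData algorithms using $B$ blocks.

**Theorem 3 (Regret with $B$ Blocks).** *With $\alpha=1/(2-2^{1-B})$,*
$$cK(T/K)^{\alpha}\le R_B\le CK(T/K)^{\alpha}\sqrt{\log T}.$$

*Proof Sketch.* Within a block, a good arm's rewards can be rearranged to begin like a worse arm's. An IIData algorithm therefore cannot strongly favor it until a constant fraction of the block is complete. Earlier blocks resolve only gaps of order $1/\sqrt{n_j}$ or larger. See Appendix A.4.

One checkpoint lowers the regret from linear to $\tilde\Theta(K^{1/3}T^{2/3})$. In general,
$$K(T/K)^\alpha=\sqrt{KT}\,(T/K)^{1/(2^{B+1}-2)}.$$
For fixed $K$, it follows that $(1+o(1))\log_2\log T$ blocks are necessary and sufficient for regret $\tilde O(\sqrt T)$.

## 6. Conclusion

Order carries no statistical information about i.i.d. rewards, but a learning algorithm needs it if replay is to reproduce Full Start. Without order, disagreement $\epsilon$ multiplies the minimax regret by about $1/\epsilon$, until the regret becomes linear. About $\log\log T$ subtotals per arm give exact agreement and nearly optimal regret.

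We leave open the factor $\sqrt{\log K}$ in Theorem 2 and the factor $\sqrt{\log T}$ in Theorem 3. We also do not know the cost of approximate agreement in distribution for randomized algorithms.

## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 1

Identify a dataset $x$ of size $H$ with its reward totals $(s_a)_a$. Given $x$, each arm's rewards are in uniformly random order, whatever $\mu$ is. The probabilities $\mathbb P_\mu(F_H=i)$ and $\mathbb P_\mu(A_H=i)$ are combinations of the linearly independent polynomials $\prod_a\binom{H_a}{s_a}\mu_a^{s_a}(1-\mu_a)^{H_a-s_a}$. Equating coefficients gives
$$\Pi_i(x)=\mathbb P(A_H=i\mid x).\tag{4}$$

Fix one run of $\Pi$ on all-zero stacks in which every choice has positive probability. Let $m_a(t)$ count the pulls of $a$ in its first $t$ rounds.

**Lemma 1.** *Fix $t$ and an arm $i$. Suppose that $x$ has more than $m_i(t)$ failures on arm $i$, only failures on the other arms, and fewer than $m_b(t)$ samples on some arm $b\ne i$. Then $\Pi_i(x)=0$.*

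*Proof.* Take a counterexample $x$ with the fewest samples, and replay it in uniformly random order. Let $W$ be the event that replay reads all of $x$ before acting online. On $W$, its online action is a fresh draw from $\Pi(x)$. By (4),
$$\Pi_i(x)=\mathbb P(W\mid x)\,\Pi_i(x)+\mathbb P(A_H=i,\ W^c\mid x).$$
On the last event, replay proposes $i$ after reading a proper subset of $x$ that includes all samples of $i$. That subset also satisfies the hypotheses. By minimality, the last term is zero.

With positive probability, the failures of arm $i$ come first and the proposals follow the fixed run until one cannot be served. This happens within $t$ proposals, since $b$ has fewer than $m_b(t)$ samples. At most $m_i(t)$ samples of $i$ have then been read, so $W$ fails. Thus $\mathbb P(W\mid x)<1$, which forces $\Pi_i(x)=0$. ∎

**Lower bound.** Put $q=1/(\sqrt K+1)$, $r=\lfloor T/(K+\sqrt K)\rfloor$ and $t=Kr$. Choose $i$ with $m_i(t)\le r$, so that $\sum_{b\ne i}m_b(t)\ge(K-1)r$. Give arm $i$ mean $1-q$ and all other arms mean zero.

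Let $\sigma$ be the position of the $(r+1)$-st failure in stack $i$. By Lemma 1, arm $i$ cannot be pulled more than $\sigma$ times until every other arm $b$ has $m_b(t)$ pulls. Hence
$$N_i(T)\le\max\{\sigma,\ T-(K-1)r\}.$$
Both $\mathbb E\sigma=(r+1)/q$ and $T-(K-1)r$ are at most $T/\sqrt K+2K$. Also $\mathrm{Var}(\sigma)\le(r+1)/q^2\le6T$. Therefore $\mathbb EN_i(T)\le T/\sqrt K+2K+\sqrt{6T}$. The regret is $(1-q)(T-\mathbb EN_i(T))$, and
$$(1-q)\Big(1-\frac1{\sqrt K}\Big)=\frac{\sqrt K-1}{\sqrt K+1}.$$

**Upper bound.** The least-failures rule satisfies IIData because failure counts never decrease. In its online run, these counts differ by at most one. Let $a^*$ be a best arm, now put $q=1-\mu_{a^*}$, and let $f=q\,\mathbb EN_{a^*}(T)$ be its expected number of failures. Every other arm has at least $f-1$ expected pulls, so $qT\ge f+q(K-1)(f-1)$. This gives
$$f\le\frac{qT}{1+(K-1)q}+1.$$
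The regret equals the expected total number of failures minus $qT$. It is therefore at most
$$K(f+1)-qT\le T\Big(\frac{Kq}{1+(K-1)q}-q\Big)+2K.$$
The bracket is maximized at $q=1/(\sqrt K+1)$, where it equals $\frac{\sqrt K-1}{\sqrt K+1}$. ∎

### A.2 Proof of Theorem 2: Lower Bound

For a deterministic algorithm and arms $a\ne b$, define
$$\mathcal E_{ab}(n,m)=\{\tau_a(n)<\tau_b(m)\}.$$
This event shrinks when $n$ increases or $m$ decreases. It depends on stack $a$ only through the first $n$ entries.

Let $H^M$ assign $n$ samples to $a$, $m$ to $b$, and $M$ to every other arm. By (2),
$$\{A_{H^M}=a\}\uparrow\mathcal E_{ab}(n,m)\quad\text{as }M\to\infty.\tag{5}$$

Write $\mathbb P_0$ for the law when all means are $1/2$, and $\mathbb P_{a,\eta}$ when $\mu_a$ is raised to $1/2+\eta$. By Pinsker's inequality, changing a mean by $\eta$ within $[1/2,3/4]$ changes the law of $n$ samples by at most $2\eta\sqrt n$ in total variation.

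**Lemma 2.** *Let $\Pi$ be any deterministic algorithm, $1\le n\le L/4$ an integer, and $0<\Delta\le1/2$. Suppose that for all $a\ne b$,*
$$\mathbb P_0(\mathcal E_{ab}(n,n))\le\tfrac12\ \Longrightarrow\ \mathbb P_{a,\Delta}\big(\mathcal E_{ab}(4n,\lceil n/2\rceil)\big)\le\tfrac34.$$
*Then $\mathrm{Reg}(\Pi)\ge\Delta Kn/32$.*

*Proof.* The events $\mathcal E_{ab}(n,n)$ and $\mathcal E_{ba}(n,n)$ are disjoint. So some arm $a$ satisfies the premise for at least $(K-1)/2$ arms $b$. On every sample path,
$$T-N_a(T)\ge\frac n2\,\#\{b\ne a:\mathcal E_{ab}(4n,\lceil n/2\rceil)\text{ fails}\}.$$
Indeed, if $N_a(T)\le4n$, the left side is at least $T/2\ge Kn/2$. Otherwise $\tau_a(4n)\le T$, and each counted arm has more than $n/2$ pulls. Taking expectations under $\mathbb P_{a,\Delta}$ gives regret at least $\Delta n(K-1)/16$. ∎

For the rest of this subsection, $\Pi$ is deterministic and unordered, with $\mathrm{dis}(\Pi)\le\epsilon$.

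**Lemma 3.** *For every $\mu\in(0,1)^K$, $a\ne b$, $n$ and $m$, there is a $\{0,1\}$-valued function $\phi$ such that $\phi(S_a(n),S_b(m))$ differs from the indicator of $\mathcal E_{ab}(n,m)$ with probability at most $\epsilon$.*

*Proof.* Fix $\ell$, and let $\delta_\ell$ be the probability of $\mathcal E_{ab}(n,m)\setminus\{A_{H^\ell}=a\}$. For $M>\ell$, the indicator of $\{F_{H^M}=a\}$ is a function of $S_a(n)$, $S_b(m)$, and the vector $V_M$ of the other arms' totals. By (5), it differs from the indicator of $\{A_{H^\ell}=a\}$ with probability at most $\epsilon+\delta_\ell$.

The latter event depends only on the dataset of size $H^\ell$. For $0<p<1$, the total variation distance between $\mathrm{Bin}(M-\ell,p)$ and any fixed translate of it tends to zero as $M\to\infty$. So the joint law of that dataset and $V_M$ is within $o(1)$ of the product of their laws.

We can therefore fix a value of $V_M$ and obtain a function $\phi$ whose error for $\mathcal E_{ab}(n,m)$ is at most $\epsilon+2\delta_\ell+o(1)$. There are finitely many functions on the range of $(S_a(n),S_b(m))$. Let $M\to\infty$ and then $\ell\to\infty$. ∎

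The next lemma is an elementary binomial analogue of Gaussian noise isoperimetry.

**Lemma 4.** *Let $p\in[1/2,3/4]$ and $1\le k\le n/2$. Let $W\sim\mathrm{Bin}(n-k,p)$ and $Y,Y'\sim\mathrm{Bin}(k,p)$ be independent. If $f:\mathbb Z\to\{0,1\}$ has $\mathrm{Var}\,f(W+Y)\ge v:=1/40$, then*
$$\mathbb P\big(f(W+Y)\ne f(W+Y')\big)\ge c\sqrt{k/n}.$$

*Proof.* Put $h(z)=\mathbb Ef(z+Y)$. The probability equals $2\,\mathbb E[h(W)(1-h(W))]$. Call $z$ *low* if $h(z)<v/4$, *high* if $h(z)>1-v/4$, and *middle* otherwise. It suffices to show that $W$ is middle with probability at least $c\sqrt{k/n}$, so assume this probability is at most $v/4$.

Since $\mathbb Eh(W)\in[v,1-v]$, the low and high points each have mass at least $v/2$. By Chebyshev's inequality, the support of $W$ contains a low point and a high point within $\sqrt{n/v}$ of $\mathbb EW$. By unimodality of the binomial law,
$$|h(z+1)-h(z)|\le\lambda:=\max_j\mathbb P(Y=j)\le\min\{3/4,\ C/\sqrt k\}.$$
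Hence at least $7/(8\lambda)-1\ge1/(8\lambda)\ge c\sqrt k$ middle points lie between those two points. By Stirling's formula, each has mass at least $c/\sqrt n$. ∎

**Lemma 5.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\epsilon\le1/8$ and $\mu\in[1/2,3/4]^K$, and write $g(r,m)=\mathbb P_\mu(\mathcal E_{ab}(r,m))$. If $r,m\in[n/2,2n]$, $1\le k\le n/4$, and $g(r,m)\in[1/4,1/2]$, then*
$$g(r+k,m-k)\le g(r,m)-c_0\sqrt{k/n}+6\epsilon.$$

*Proof.* Let $\phi$, $\phi^+$ and $\phi^-$ be the approximations from Lemma 3 at $(r,m)$, $(r+k,m)$ and $(r,m-k)$. Let $\nu_a$ be the probability that $\phi$ changes when $k$ of its $r$ rewards from arm $a$ are resampled. Define $\nu_b$ likewise.

Since $\mathcal E_{ab}(r+k,m)\subseteq\mathcal E_{ab}(r,m)$, we have $\mathbb P(\phi^+>\phi)\le2\epsilon$. Reversing the first $r+k$ entries of stack $a$ preserves both their law and $\phi^+$. So also $\mathbb P(\phi^+>\tilde\phi)\le2\epsilon$, where $\tilde\phi=\phi(S_a(r+k)-S_a(k),S_b(m))$. It follows that
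$$\mathbb P(\phi^+=1)\le\mathbb P(\phi=\tilde\phi=1)+4\epsilon=\mathbb P(\phi=1)-\nu_a/2+4\epsilon.$$
Thus $g(r+k,m)\le g(r,m)-\nu_a/2+6\epsilon$.

Similarly, $\mathbb P(\phi^->\phi)\le2\epsilon$, and resampling entries $m-k+1,\dots,m$ of stack $b$ preserves $\phi^-$. The same calculation gives $g(r,m-k)\le g(r,m)-\nu_b/2+6\epsilon$. By monotonicity, both bounds apply to $g(r+k,m-k)$.

Finally, $\mathbb P(\phi=1)\in[1/8,5/8]$, so the Efron–Stein inequality gives
$$\mathbb E\,\mathrm{Var}(\phi\mid S_b(m))+\mathbb E\,\mathrm{Var}(\phi\mid S_a(r))\ge\mathrm{Var}(\phi)\ge1/10.$$
Conditional variances are at most $1/4$, so one of these two is at least $1/40$ with probability at least $1/10$. Applying Lemma 4 conditionally yields $\max\{\nu_a,\nu_b\}\ge c\sqrt{k/n}$. ∎

**Completing the lower bound.** Set
$$n=\lfloor L/4\rfloor,\qquad k=\max\{1,\lceil(12\epsilon/c_0)^2n\rceil\}.$$
If $k>n/4$, then $L\le C$ or $\epsilon\ge c$, and (1) suffices. Otherwise $6\epsilon\le\frac{c_0}2\sqrt{k/n}\le1/4$. Put
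$$\eta=\frac{c_0\sqrt k}{8n},\qquad J=\Big\lfloor\frac n{4k}\Big\rfloor,\qquad\Delta=J\eta\in\Big[\frac{c_0}{64\sqrt k},\frac1{32}\Big].$$

Fix $a\ne b$, and let $g_j=\mathbb P_{a,j\eta}(\mathcal E_{ab}(n+jk,n-jk))$. We claim that $g_j\le1/2$ implies $g_{j+1}\le1/2$ for $j<J$. To pass from $j$ to $j+1$, first change the sample sizes and then raise the mean. Raising the mean adds at most
$$2\eta\sqrt{2n}\le\tfrac{c_0}2\sqrt{k/n}\le\tfrac14.$$
If $g_j\le1/4$, the claim follows by monotonicity. If $g_j\in[1/4,1/2]$, Lemma 5 shows that changing the sizes subtracts at least $\frac{c_0}2\sqrt{k/n}$, and the claim follows again.

Thus $g_0\le1/2$ implies $g_J\le1/2$. Since $\mathcal E_{ab}(4n,\lceil n/2\rceil)\subseteq\mathcal E_{ab}(n+Jk,n-Jk)$, Lemma 2 gives
$$\mathrm{Reg}(\Pi)\ge cKn/\sqrt k\ge c\min\{T,\sqrt{KT}/\epsilon\}.\qquad∎$$

### A.3 Proof of Theorem 2: Upper Bound

We analyze (3). The constants below do not depend on $C_1$ once it is large enough. The bonus satisfies
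$$w(n)\ge2\beta/\sqrt n,\qquad w(k)\ge(n/k)^{1/3}w(n)\quad(1\le k\le n).\tag{6}$$

**Concentration.** Let
$$Z=\max_a\sup_{n\ge1}\big(|S_a(n)/n-\mu_a|-w(n)/10\big)_+.$$
For $j\in\mathbb Z$, $u=2^jL$ and $n\in(u/2,u]$, we have $nw(n)\ge\frac12\beta\sqrt u\,2^{|j|/6}$. Hoeffding's maximal inequality on each such range gives, for $z\ge0$,
$$\mathbb P(Z>z)\le2K\sum_{j\in\mathbb Z}\exp\big(-\beta^22^{|j|/3}/200-2^{j-1}Lz^2\big).$$
For large $C_1$ we have $K\le e^{\beta^2/400}$. Setting $z=0$, and separately integrating over $z$, yields
$$\mathbb P(Z>0)\le C/\beta,\qquad\mathbb EZ\le C/\sqrt L.\tag{7}$$

**Regret.** If an arm is pulled with $n\ge1$ samples, comparison with a best arm's index shows that its gap is at most $1.1w(n)+2Z$. By concavity and (7), the expected regret is at most
$$K+2T\,\mathbb EZ+C\beta\,\mathbb E\sum_a\big(L^{1/6}N_a(T)^{1/3}+L^{-1/6}N_a(T)^{2/3}\big)\le C\beta\sqrt{KT}.$$
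It is also at most $T$.

To bound the disagreement, we need an estimate on the last rewards in a sample.

**Lemma 6.** *Arrange $j$ ones and $n-j$ zeros uniformly at random. Put $p=j/n$ and $s=p(1-p)$, and let $d>0$. Let $Y_i$ be the sum of the last $i$ entries, and let $G=\max_{0\le i\le n/2}(Y_i-i(p+d))$. For $y\ge0$,*
$$\mathbb P(G>0,\ G\ge y)\le\frac{Cs}{s+d}\exp\Big(-\frac{dy}{s+d}\Big).$$

*Proof.* If $s=0$ or $p+d\ge1$, then $G=0$. Otherwise, compare the last $\lfloor n/2\rfloor$ entries with i.i.d. Bernoulli$(p)$ entries. The likelihood ratio is at most
$$\frac{\max_l\mathbb P(\mathrm{Bin}(\lceil n/2\rceil,p)=l)}{\mathbb P(\mathrm{Bin}(n,p)=j)}\le\frac{C/\sqrt{ns}}{1/\sqrt{8ns}}\le C.$$
So it suffices to treat i.i.d. entries, with the supremum over all $i\ge0$.

The maximal inequality for the reverse martingale $Y_i/i$ gives
$$\mathbb P(G>0)\le\frac p{p+d}\le\frac{3s}{s+d}.$$
The last step uses $p\le2s$ when $p\le1/2$, and $d<1-p<2s$ when $p>1/2$.

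Put $\theta=d/(s+d)\le1$. Then $\mathbb Ee^{\theta(Y_1-p)}\le1+\theta^2s\le e^{\theta d}$, so Ville's inequality gives $\mathbb P(G\ge z)\le e^{-\theta z}$ for all real $z$. When the walk $Y_i-i(p+d)$ first becomes positive, it is at most one. The strong Markov property therefore bounds the required probability by $\mathbb P(G>0)e^{-\theta(y-1)}$. ∎

**Disagreement.** If some $H_a=0$, both procedures choose the first such arm. Assume that all $H_a\ge1$.

Suppose $F_H=a$ and $A_H=b\ne a$. Write $n=H_a$ and $V=\max_{a'\ne a}U_{a'}(H_{a'})$. When replay acts online, it has read all samples of $b$ and some number $k$ of samples of $a$. Arm $b$ wins against $U_a(k)$ but loses against $U_a(n)$. Hence
$$U_a(k)\le V\quad\text{and}\quad U_a(k)<U_a(n).\tag{8}$$
If $Z=0$, then $k>n/2$. Indeed, $U_a(0)=\infty$, and for $1\le k\le n/2$, (6) gives
$$U_a(k)\ge\mu_a+0.9\cdot2^{1/3}w(n)>\mu_a+1.1w(n)\ge U_a(n).$$
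Let $D_a$ be the event that $F_H=a$ and (8) holds for some $k\in(n/2,n)$.

Condition on all stacks except that of $a$, and write $S=S_a(n)$. Then $\{F_H=a\}=\{S\ge j_0\}$ for some integer $j_0\ge0$. We may assume $j_0\le n$, in which case $j_0/n+w(n)\ge V$.

Put $d=w(n)/4$. Given $S=j$, use the notation of Lemma 6 with $i=n-k$. By (6) and the inequality $(1+z)^{1/3}\ge1+z/4$ on $[0,1]$,
$$U_a(n)-U_a(k)=\frac{Y_i-ip}k-\big(w(k)-w(n)\big)\le\frac{Y_i-i(p+d)}k.$$
On $D_a$, the left side is positive and at least $(j-j_0)/n$. Thus $D_a$ implies $G>0$ and $G\ge(j-j_0)/2$.

Next we bound $\mathbb P(S=j)$. De Moivre's identity (Diaconis and Zabell 1991) states that
$$\mathbb E[S-n\mu_a;\,S\ge j]=j(1-\mu_a)\mathbb P(S=j).$$
Removing the term $S=j$ gives $\mathbb E[S-n\mu_a;\,S>j]=(n-j)\mu_a\mathbb P(S=j)$. Put $s_j=j(n-j)/n^2$. Since $ns_j\le\max\{j(1-\mu_a),(n-j)\mu_a\}$, for all $j\ge j_0$ we have
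$$ns_j\,\mathbb P(S=j)\le Q:=\mathbb E\big[|S-n\mu_a|;\,S\ge j_0\big].$$
With $\rho_y=s_{j_0+y}+d$, Lemma 6 now bounds the conditional probability of $D_a$ by
$$\frac{CQ}n\sum_{y=0}^{n-j_0}\frac1{\rho_y}\exp\Big(-\frac{dy}{2\rho_y}\Big).$$

We have $|\rho_y-\rho_0|\le y/n$. The terms with $y\le n\rho_0/2$ therefore sum to at most $(2/\rho_0)(1+3\rho_0/d)\le8/d$. The other terms have $d\le\rho_y\le3y/n$, so they sum to at most $(n/d)e^{-dn/6}$. This is at most $C/d$, because $d\ge\beta/(2\sqrt n)$. The conditional probability of $D_a$ is thus at most $CQ/(\beta\sqrt n)$.

Remove the conditioning and sum over the disjoint events $\{F_H=a\}$. By (7) and the standard bound on a maximum of sub-Gaussian variables,
$$\mathbb P(A_H\ne F_H)\le\frac C\beta+\frac C\beta\,\mathbb E\max_a\frac{|S_a(H_a)-H_a\mu_a|}{\sqrt{H_a}}\le\frac{C\sqrt{\log K}}\beta.$$
This is at most $\epsilon$ when $C_1$ is large. ∎

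### A.4 Proof of Theorem 3

**Lower bound.** Put $u_0=1$ and $u_j=\min\{n_j,L\}$ for $1\le j\le B$. Some $j<B$ satisfies
$$u_{j+1}\ge L^\alpha\sqrt{u_j}.$$
Otherwise, induction would give $u_j<L^{\alpha(2-2^{1-j})}$ for all $j\ge1$, contradicting $u_B=L$. Fix such a $j$ and a large absolute constant $C_2$. If $u_{j+1}<C_2u_j$, then $L^\alpha\le\sqrt{C_2L}$, and (1) suffices.

Otherwise, set $n=\lfloor u_{j+1}/4\rfloor$ and $\Delta=1/(20\sqrt{u_j})$. Then $n_j\le u_j\le n$, $n\ge C_2/8$, and $4n\le\min\{n_{j+1},L\}$.

Fix $a\ne b$. Couple $\mathbb P_0$ and $\mathbb P_{a,\Delta}$ so that all stacks other than that of $a$ coincide. Call the two versions of stack $a$ $X$ and $X'$, respectively. By Pinsker's inequality, we can make their first $n_j$ entries agree with probability at least $7/8$.

The positions $(n_j,4n]$ contain at least $3n$ entries of $X'$, each with mean in $[0.5,0.55]$. For large $C_2$, Hoeffding's inequality shows that they include at least $n$ successes and $n$ failures with probability at least $7/8$.

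When both events hold, we can permute these positions of $X'$ to obtain a stack $X''$ that agrees with $X$ on its first $n$ entries. The permutation stays within one block. By Proposition 1 and (5),
$$\mathcal E_{ab}(4n,n)=\bigcup_M\{F_{H^M}=a\},$$
where $H^M$ assigns $4n$ samples to $a$ and $n$ to $b$. So this event is unaffected by the permutation. If it holds for $X'$, it holds for $X''$. Then $\mathcal E_{ab}(n,n)$ holds for $X''$, and hence for $X$. Therefore
$$\mathbb P_{a,\Delta}\big(\mathcal E_{ab}(4n,\lceil n/2\rceil)\big)\le\mathbb P_{a,\Delta}(\mathcal E_{ab}(4n,n))\le\mathbb P_0(\mathcal E_{ab}(n,n))+\tfrac14.$$
Lemma 2 gives $\mathrm{Reg}(\Pi)\ge cKu_{j+1}/\sqrt{u_j}\ge cKL^\alpha$.

**Upper bound.** For $B=1$, use the least-failures rule. For $B\ge2$, take $n_j=\lceil L^{\alpha(2-2^{1-j})}\rceil$ for $1\le j<B$. We use the running minimum of MonUCB, evaluated only at checkpoints. An arm with $n$ samples has index
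$$\min\Big\{1,\ \min_{j\ge1:\,n_j\le n}\Big[S_a(n_j)/n_j+\sqrt{\log(T)/n_j}\Big]\Big\}.$$
Pull the arm with the largest index, breaking ties by label. This algorithm uses $B$ blocks. It satisfies IIData because appending samples never raises an index.

There are at most $\lceil L\rceil$ distinct finite positive checkpoints. By Hoeffding's inequality, with probability at least $1-4/T$, every checkpoint average is within $\sqrt{\log(T)/n_j}$ of its mean. The complement contributes at most 4 to the regret.

On this event, consider an arm whose last pull is made with a sample count in $[n_j,n_{j+1})$. If $j=0$, it contributes at most $n_1\le2L^\alpha$. If $j\ge1$, its gap is at most $2\sqrt{\log(T)/n_j}$. For $1\le j\le B-2$, it therefore contributes at most
$$2n_{j+1}\sqrt{\log(T)/n_j}\le4L^\alpha\sqrt{\log T}.$$
Finally, $\sqrt{n_{B-1}}\ge L^{1-\alpha}$, so the arms with $j=B-1$ together contribute at most
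$$2T\sqrt{\log(T)/n_{B-1}}\le2KL^\alpha\sqrt{\log T}.$$
Summing these contributions proves the bound. ∎
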